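# Distributed Bootstrap Beyond Monte Carlo: Optimal Communication for Simultaneous Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the communication needed to reproduce the centralized Gaussian multiplier bootstrap for $d$ simultaneous confidence intervals, when the influence vectors of the observations are split arbitrarily among machines. For accuracy $\varepsilon$, it is necessary and sufficient to send $\min\{d^2,\ d+(d/\varepsilon)^{2/3}\}$ bits per machine. Two rounds attain this bound, with no condition on the correlations, the number of machines or the local sample size. Further rounds do not help. With a single round, the Monte Carlo cost $\min\{d^2,\ d/\varepsilon^2\}$ is optimal. For identically distributed sub-Gaussian data, polylogarithmically many bits per machine give full-sample accuracy.

## 1 Introduction

### 1.1 Background

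A simultaneous confidence region requires an estimator and a critical value. When $N=nk$ observations are stored on $k$ machines, the communication needed for the estimator has been studied in depth (Duchi et al., 2014; Braverman et al., 2016; Jordan et al., 2019). Much less is known about the critical value, which usually comes from the multiplier bootstrap (Chernozhukov et al., 2013). Each replicate takes a $d$-vector from every machine, and accuracy $\varepsilon$ takes about $\varepsilon^{-2}$ replicates. Calibration can therefore cost far more than estimation.

Yu, Chao and Cheng (2020) avoid this cost by resampling machine-level gradients. Their `k-grad` and `n+k-1-grad` methods rely on the machines being statistically identical, and they estimate the covariance from $k$ or $n+k-1$ vectors instead of $N$. Their work raises a basic question: *how much communication does it take to obtain the answer of the centralized bootstrap?*

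High accuracy matters here. The Gaussian approximation for maxima has error $N^{-1/2}$, up to logarithms, under arbitrary correlations (Chernozhukov et al., 2026; Lopes and Masini, 2026; He and Cheng, 2026). To match this by Monte Carlo, each machine must send as many vectors as there are observations in the whole data set.

### 1.2 Our Contributions

We answer the question up to logarithmic factors, which are omitted in this list.

- A two-round algorithm, `sketch-correct`, computes the entire bootstrap distribution to accuracy $\varepsilon$ with $d+(d/\varepsilon)^{2/3}$ bits per machine, for every partition. In particular, the cost of one replicate buys the accuracy of $d$ replicates.
- Until this cost reaches $d^2$, no protocol does better, even for one critical value and with unlimited rounds.
- One-round protocols need $\min\{d^2,d/\varepsilon^2\}$ bits.
- For identically distributed data, polylogarithmically many bits give accuracy $N^{-1/2}$.
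- When each replicate requires a linear solve with the pooled Hessian, $1/\varepsilon$ solves replace the usual $1/\varepsilon^2$.

### 1.3 Related Works

Kleiner et al. (2014), Sengupta et al. (2016) and Yu et al. (2020, 2022) prove the validity of particular scalable bootstraps for homogeneous data. They do not give communication lower bounds.

The closest result is that of Gopalan et al. (2025), who estimate the mean of a bounded function under two separately held distributions. For two machines, their debiasing protocol solves our problem with about $d/\varepsilon$ bits, the best earlier bound known to us. They show that this order is optimal for general functions of $d$-bit inputs. They also find the exponent $2/3$ for the equality and greater-than functions, with lower bounds from gap-Hamming. Like them, we compute a first-order error exactly and reduce from gap-Hamming. Our one-round bound parallels that of Alon and Klartag (2017) for compressing inner products.

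To go below $d/\varepsilon$, we bound derivatives of Gaussian rectangle probabilities of growing order. The classical bounds (Bentkus, 1990; Anderson et al., 1998; see also Koike, 2024) lose a power of the smallest eigenvalue of the covariance. Ours lose only powers of the logarithm of the condition number, so singular covariances can be handled with a negligible ridge.

### 1.4 Notations

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The entrywise inner product of tensors is $\langle\cdot,\cdot\rangle$. We write $\gamma$ for standard Gaussian measure, $\phi$ for the standard normal density and $\bar\Phi$ for its upper tail. Positive constants $c,C$ may change from line to line. The symbol $\tilde O$ hides a fixed power of $\log(dk/\varepsilon)$. For $G\sim\mathcal N(0,\Sigma)$, put
$$F_\Sigma(t)=P(\|G\|_\infty\le t).$$

## 2 Methodology

### 2.1 Distributed Data and Protocols

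Machine $\mathcal M_j$ holds influence vectors $\psi_{1j},\dots,\psi_{nj}\in\mathbb R^d$. Machine $\mathcal M_1$ is the master and the others are workers. With independent $\mathcal N(0,1)$ multipliers $\zeta_{ij}$, the centralized bootstrap statistic is
$$W^*=\Big\|N^{-1/2}\sum_{i,j}\zeta_{ij}\psi_{ij}\Big\|_\infty .$$
Given the data, its distribution function is $F_\Omega$, where
$$\Omega=\sum_{j=1}^k\Omega_j,\qquad \Omega_j=\frac1N\sum_{i=1}^n\psi_{ij}\psi_{ij}^\top .$$

For a mean or a family of score tests, the $\psi_{ij}$ are centered observations or scores. In the regression setting of Yu et al. (2020), $\psi_{ij}=-\widetilde\Theta(\mathbf g_{ij}-\bar{\mathbf g})$. Here the $\mathbf g_{ij}$ are gradients, and the master first broadcasts their mean $\bar{\mathbf g}$ and its local inverse Hessian $\widetilde\Theta$.

We treat the $\Omega_j$ as arbitrary positive semidefinite matrices. All such matrices occur, even with centered data, once $n\ge2d$. The only assumption is a choice of units, which can be agreed on by exchanging diagonals.

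**(A1)** $1/4\le\max_l\Omega_{ll}\le1$.

In each *round*, the master broadcasts a message and every worker replies. Machines share randomness, and local computation is unrestricted. The *cost* is the largest total number of bits sent by a worker. As in Duchi et al. (2014), broadcasts are not charged. In Algorithm 1, however, the broadcast is no longer than a worker's messages.

Fix $\alpha\in(0,1)$ and $\varepsilon\le1/2$. A protocol is *$\varepsilon$-accurate* if, for every input satisfying (A1), the master outputs $\hat c$ with
$$P\big(|F_\Omega(\hat c)-\alpha|\le\varepsilon\big)\ge0.9 .$$
Since $F_\Omega$ is continuous, it suffices to find $\hat F$ with $\sup_t|\hat F(t)-F_\Omega(t)|\le\varepsilon$ and to take $\hat c=\inf\{t\ge0:\hat F(t)\ge\alpha\}$.

### 2.2 A Sparse Expansion

For $\Sigma\succ0$ and $G\sim\mathcal N(0,\Sigma)$, define the tensor
$$T_r(\Sigma,t)=\nabla_\mu^r\,P(\|\mu+G\|_\infty\le t)\big|_{\mu=0}.$$
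By the heat equation, the term of order $p$ in the Taylor expansion of $F_{\Sigma+\Delta}(t)$ in $\Delta$ is
$$\frac{\langle T_{2p}(\Sigma,t),\Delta^{\otimes p}\rangle}{2^p\,p!}.\tag{2.1}$$
Let $\mathcal A_s(\Sigma)$ be the set of vectors $w$ with at most $s$ nonzero coordinates and $w^\top\Sigma w\le1$.

**Proposition 2.1.** *There is an absolute integer $C_0$ with the following property. Let $\ell\ge2$ be an integer, $s=C_0\ell^3$ and $M=C_0\ell^{11}$. Suppose that $d$ and the condition number of $\Sigma$ are at most $e^\ell$. Then, for all $t>0$ and $1\le r\le3\ell$, there is a finitely supported random tuple $(w_1,\dots,w_r)$ in $\mathcal A_s(\Sigma)^r$ such that*
$$T_r(\Sigma,t)=M^r\,\mathbb E[w_1\otimes\cdots\otimes w_r].$$

Thus each Taylor term is an average of products of scalars $w^\top\Delta w'$. The vectors are sparse, so a small sketch controls all these scalars at once. Each scalar is also a sum over machines, so evaluating it costs one number per worker.

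### 2.3 Distributed Bootstrap Algorithm

Set $\delta=(\varepsilon/(10d))^8$ and $\ell=\lceil C_1\log(dk/\varepsilon)\rceil$, with $C_1$ a large absolute constant. Take $s$ and $M$ from Proposition 2.1. Lemma B.3 supplies a fixed grid $\mathcal G$ of $\tilde O(1)$ thresholds, from which the whole distribution function can be interpolated.

> **Algorithm 1** `sketch-correct`$(m)$: two rounds of communication
>
> **Round 1.** Each $\mathcal M_j$ sends a $d\times m$ matrix $Y_j$ with independent $\mathcal N(0,\Omega_j)$ columns.
>
> **Round 2.** The master broadcasts $Y=\sum_jY_j$, and every machine forms $\widetilde\Sigma=YY^\top/m+\delta I$. For each $t\in\mathcal G$:
>
> 1. $\mathcal M_j$ sends $\langle T_2(\widetilde\Sigma,t),\Omega_j\rangle$.
> 2. For $p=2,\dots,\ell$, the machines use shared randomness to draw $dm$ independent tuples $(w_1,\dots,w_{2p})$ from an agreed representation of $T_{2p}(\widetilde\Sigma,t)$. For each tuple, $\mathcal M_j$ sends $w_{2i-1}^\top\Omega_jw_{2i}$ for $i\le p$.
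>
> **Output.** With $\Delta=\Omega+\delta I-\widetilde\Sigma$, the master computes
> $$\hat f(t)=F_{\widetilde\Sigma}(t)+\tfrac12\langle T_2(\widetilde\Sigma,t),\Delta\rangle+\sum_{p=2}^{\ell}\operatorname{Avg}\Big[\frac{M^{2p}}{2^pp!}\prod_{i=1}^pw_{2i-1}^\top\Delta w_{2i}\Big],$$
> where Avg averages over the tuples. It interpolates these values to obtain $\hat F$.

The exponent $2/3$ has a simple explanation. Ignoring logarithms, the sketch has error $m^{-1/2}$. Removing the linear term leaves $m^{-1}$, and sampling the remaining terms $dm$ times leaves $d^{-1/2}m^{-3/2}$. Both rounds cost $dm$.

## 3 Theoretical Results

### 3.1 An Overview

The table lists the costs per worker, without logarithmic factors.

| Setting | Cost | Status |
|---|---|---|
| Any partition, two or more rounds | $\min\{d^2,\ d+(d/\varepsilon)^{2/3}\}$ bits | optimal (Theorems 3.1, 3.2) |
| Any partition, one round | $\min\{d^2,\ d/\varepsilon^2\}$ bits | optimal (Theorem 3.3) |
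| I.i.d. data, $\varepsilon\approx N^{-1/2}$ | $O(1)$ bits | Theorem 3.6 |
| Any partition, pooled Hessian | $1/\varepsilon$ linear solves | upper bound (Theorem 3.7) |

### 3.2 Arbitrary Partitions

**Theorem 3.1** (`sketch-correct`). *Suppose (A1) holds. Run Algorithm 1 with $m=\lceil\ell^{C}(1+d^{-1/3}\varepsilon^{-2/3})\rceil$, for a large absolute constant $C$, and with numbers rounded to $O(\ell)$ bits. With probability at least $0.9$,*
$$\sup_t|\hat F(t)-F_\Omega(t)|\le\varepsilon .$$
*The cost is $\tilde O\big(d+(d/\varepsilon)^{2/3}\big)$.*

In the next two theorems, $c$, $\varepsilon_0$ and $d_0$ are positive constants depending only on $\alpha$.

**Theorem 3.2** (lower bound, any number of rounds). *Let $k\ge3$, $d\ge d_0$ and $\varepsilon\le\varepsilon_0$. Every $\varepsilon$-accurate protocol has cost at least*
$$\frac{c\,\min\{d^2,\ d+(d/\varepsilon)^{2/3}\}}{\log^6d}.$$

**Theorem 3.3** (one round). *There is an $\varepsilon$-accurate one-round protocol of cost $\tilde O(\min\{d^2,d/\varepsilon^2\})$. If $k\ge3$, $d\ge d_0$ and $\varepsilon\le\varepsilon_0$, every $\varepsilon$-accurate one-round protocol has cost at least $c\min\{d^2,d/\varepsilon^2\}/\log^2d$.*

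**Remark 3.4.** At $\varepsilon=d^{-1/2}$, a second round reduces the cost from about $d^2$ to about $d$. At $\varepsilon=N^{-1/2}$, the cost is $\tilde O(d+d^{2/3}N^{1/3})$.

**Remark 3.5.** The lower bounds also apply to estimating a population critical value from any number of Gaussian observations, since a machine that knows its covariance can simulate them. They concern the accuracy of the reported critical value. Correct coverage on average over a random critical value is a weaker requirement, which a Monte Carlo rank test can meet with few replicates.

### 3.3 Identically Distributed Data

The polynomial costs above are caused by differences between machines. They disappear under the following assumption.

**(A2)** The $\psi_{ij}$ are i.i.d. and centered, their covariance $\Omega_0$ satisfies (A1), and $\mathbb E\exp((w^\top\psi_{11})^2/\kappa^2)\le2$ whenever $w^\top\Omega_0w\le1$.

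**Theorem 3.6.** *Suppose (A2) holds and $n\ge C_\kappa\log^C(2dN)$. There is a one-round protocol of cost $O(\log^{C}(2dN))$ whose output satisfies, with probability at least $0.9$,*
$$\sup_t|\hat F(t)-F_{\Omega_0}(t)|+\sup_t|\hat F(t)-F_{\Omega}(t)|\le \frac{C_\kappa\log^C(2dN)}{\sqrt N}.$$

The theorem allows $k\gg n$ and $d\gg n$. By comparison, the variance estimate behind `n+k-1-grad` fluctuates at order $(n+k)^{-1/2}$ for Gaussian data, even when $d=1$. Any error from estimating the influence vectors is separate from this bound.

### 3.4 Pooled Hessian

The oracle bootstrap of Yu et al. (2020) uses the pooled Hessian $H$, which no machine knows. Its covariance is $\Omega=H^{-1}VH^{-1}$, where $V=\sum_jV_j$ and $\mathcal M_j$ holds the gradient covariance term $V_j$. Each replicate then requires solving a linear system in $H$, for example by the iteration of Jordan et al. (2019).

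**Theorem 3.7.** *Suppose $\Omega=H^{-1}VH^{-1}$ satisfies (A1). In exact arithmetic, $\tilde O(1/\varepsilon)$ linear solves in $H$ and $\tilde O(1/\varepsilon)$ further $d$-vectors to and from each worker suffice to obtain $\sup_t|\hat F(t)-F_\Omega(t)|\le\varepsilon$ with probability at least $0.9$.*

## 4 Discussion

We have found the communication cost of the Gaussian multiplier bootstrap for maxima, up to logarithmic factors. Monte Carlo is optimal in one round, a second round gives a polynomial saving, and later rounds give no further polynomial saving.

The results are information-theoretic. The logarithmic exponents are large, we give no running-time bound for sampling the representation in Proposition 2.1, and we report no experiments. A practical version of the algorithm and the optimal cost with a pooled Hessian remain open.

## A Proofs of Main Results

### A.1 Upper Bounds

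Call $\Sigma'$ *$\eta$-close* to $\Sigma$ if $|w^\top(\Sigma'-\Sigma)w|\le\eta\,w^\top\Sigma w$ for every $w$ with at most $2s$ nonzero coordinates.

In this subsection $\Sigma=\Omega+\delta I$, unless stated otherwise. A matrix $\Sigma'\succeq\delta I$ that is $\frac12$-close to $\Sigma$ has its eigenvalues in $[\delta,3d]$. Its condition number is therefore at most $e^\ell$.

**Proof of Theorem 3.1.** By Lemma B.2, with probability at least $0.99$ the matrix $\widetilde\Sigma$ is $\eta$-close to $\Sigma$, where $\eta=C\sqrt{s\ell/m}$. Our choice of $m$ gives $M^2\eta\le1$. Condition on such a $Y$.

By Lemma B.1, the mean of $\hat f(t)$ is within $1/(\ell+1)!$ of $F_\Sigma(t)$. Each sampled term of order $p$ is at most $(M^2\eta)^p/p!$ in absolute value. Hence $\hat f(t)$ has standard deviation at most $(M^2\eta)^2/\sqrt{dm}$. Chebyshev's inequality and a union bound give, with probability at least $0.99$,
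$$\max_{t\in\mathcal G}|\hat f(t)-F_\Sigma(t)|\le\frac1{(\ell+1)!}+\frac{C|\mathcal G|^{1/2}M^4s\ell}{d^{1/2}m^{3/2}}\le\frac{\varepsilon}{4\ell}.$$
Each worker sends at most $dm+|\mathcal G|(1+\ell^2dm)=\tilde O(d+(d/\varepsilon)^{2/3})$ numbers.

It remains to round. With probability at least $0.99$, all numbers in Round 1 are at most $e^{C\ell}$ in absolute value. Rounding them to precision $e^{-C\ell}$ changes $\widetilde\Sigma$ by at most $\eta\delta$ in operator norm. This only changes the constant in $\eta$.

The numbers in Round 2 are also at most $e^{C\ell}$, because $\|w\|_2^2\le1/\delta$ on $\mathcal A_s(\widetilde\Sigma)$. An error $\omega\le\eta$ in each $w^\top\Delta w'$ changes a term of order $p$ by at most $M^{2p}p\,\omega(3\eta)^{p-1}/(2^pp!)$. These changes sum to at most $CM^2\omega$. So $O(\ell)$ bits per number keep the additional error below $\varepsilon/(4\ell)$. Lemma B.3 completes the proof. ∎

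**Proof of Theorem 3.3, upper bound.** Run only Round 1, with $m=\lceil\ell^C/\varepsilon^2\rceil$, and put $\hat f=F_{\widetilde\Sigma}$. Lemma B.1 with $P=0$ bounds the error by $M^2\eta\le\varepsilon/(2\ell)$. Now apply Lemma B.3.

Alternatively, send each $\Omega_j$ to precision $e^{-C\ell}$. Projecting the sum onto the positive semidefinite cone and adding $\delta I$ gives a matrix to which the same argument applies. ∎

**Proof of Theorem 3.6.** We use a sample-split Taylor estimator, as in Koltchinskii and Li (2023). Take $\varepsilon=N^{-1/2}$ and $\Sigma=\Omega_0+\delta I$.

Each machine forms $\ell+1$ disjoint batches of size $n'=\lfloor n/(\ell+1)\rfloor$. Let $S_0,\dots,S_\ell$ be their second-moment matrices plus $\delta I$. For each $t\in\mathcal G$, the machine sends
$$\sum_{p=0}^{\ell}\frac{1}{2^pp!}\big\langle T_{2p}(S_0,t),\,(S_1-S_0)\otimes\cdots\otimes(S_p-S_0)\big\rangle.\tag{A.1}$$
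The master averages over machines and interpolates.

Let $\eta_a$ be the least number for which $S_a$ is $\eta_a$-close to $\Sigma$. Put $\eta=C_\kappa\sqrt{s\ell/n'}\le M^{-2}$. By Lemma B.2, $\mathbb E\eta_a^2\le\eta^2$, and $\eta_0\le\eta$ on all machines with probability at least $1-ke^{-\ell}\ge0.99$. Condition on such values of the matrices $S_0$.

The mean of (A.1) is then the Taylor polynomial in Lemma B.1, so its bias is at most $1/(\ell+1)!$. By Proposition 2.1, its term of order $p$ is at most $M^{2p}\prod_{a=1}^p(\eta+\eta_a)/p!$ in absolute value. By independence, this has $L^2$ norm at most $(2M^2\eta)^p/p!$.

The average over machines thus has standard deviation at most $CM^2\eta/\sqrt k\le C_\kappa\ell^C/\sqrt N$. Chebyshev's inequality, a union bound and Lemma B.3 give the bound for $F_{\Omega_0}$. The same moment bounds show that $O(\ell)$ bits per number suffice.

Finally, with probability at least $0.99$, the matrix $\Omega+\delta I$ is $C_\kappa\sqrt{s\ell/N}$-close to $\Sigma$. Lemma B.1 with $P=0$, together with (B.1), then gives $|F_\Omega-F_{\Omega_0}|\le C_\kappa\ell^C/\sqrt N$ on $[\varepsilon/4,\infty)$. Monotonicity extends this to all $t$, since $F_{\Omega_0}(\varepsilon/4)\le\varepsilon/2$. ∎

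**Proof of Theorem 3.7.** A draw from $\mathcal N(0,\Omega)$ takes one vector per worker and one solve. Evaluating $w^\top\Omega w'$ takes two solves, two broadcast vectors and one number per worker.

Form $\widetilde\Sigma$ from $m=\lceil\ell^C/\varepsilon\rceil$ draws, and condition on it being $\eta$-close to $\Sigma$ as above. Fix $t\in\mathcal G$ and write $T=T_2(\widetilde\Sigma,t)$. By Lemma B.1 with $P=1$,
$$\big|F_\Sigma(t)-F_{\widetilde\Sigma}(t)-\tfrac12\langle T,\Sigma-\widetilde\Sigma\rangle\big|\le CM^4s\ell/m .$$

To estimate $\langle T,\Sigma\rangle$, we evaluate one part exactly and sample the rest, as in Meyer et al. (2021). Let $\hat T$ be the average of $m$ independent copies of $M^2w_1w_2^\top$ from Proposition 2.1. With fresh draws $X_1,\dots,X_m\sim\mathcal N(0,\Sigma)$, use
$$\langle\hat T,\Sigma\rangle+\frac1m\sum_{i=1}^mX_i^\top(T-\hat T)X_i .$$
This estimator is unbiased. Since $w^\top\Sigma w\le2$ on $\mathcal A_s(\widetilde\Sigma)$, its variance is at most
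$$\frac2m\,\mathbb E\|\Sigma^{1/2}(T-\hat T)\Sigma^{1/2}\|_F^2\le\frac{8M^4}{m^2}.$$
Conclude by Chebyshev's inequality, a union bound over $\mathcal G$ and Lemma B.3. ∎

### A.2 Lower Bounds

Here $\Lambda=\log d$, and constants may depend on $\alpha$. With shared randomness and error probability $1/3$, each of the following two-party problems needs at least $c\nu$ bits.

- *Disjointness:* decide whether two subsets of $\{1,\dots,\nu\}$ intersect (Kalyanasundaram and Schnitger, 1992).
- *Gap-Hamming:* for $x,y\in\{\pm1\}^\nu$, decide whether $\langle x,y\rangle\ge\sqrt\nu$ or $\langle x,y\rangle\le-\sqrt\nu$ (Chakrabarti and Regev, 2012).
- *Index:* after one message from the holder of $x\in\{\pm1\}^\nu$, the holder of $i$ outputs $x_i$ (Kremer et al., 1999).

The two parties play $\mathcal M_2$ and $\mathcal M_3$, and all other inputs are zero. They can simulate a protocol with at most twice its cost. In each construction, $\max_l\Omega_{ll}$ is known within a factor of two, so a fixed rescaling gives (A1).

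A correct output reveals the sign of $F_\Omega(t)-\alpha$ whenever $|F_\Omega(t)-\alpha|>\varepsilon$: one simply compares $\hat c$ with $t$.

We also use the identity of Plackett (1954). For a centered Gaussian pair with density $\varphi$,
$$\frac{\partial\,P(|G_1|\le t,\ |G_2|\le t)}{\partial\operatorname{cov}(G_1,G_2)}=2\varphi(t,t)-2\varphi(t,-t).\tag{A.2}$$

**Proof of Theorem 3.2.**

*Step 1: the bound $cd$.* Given $x,y\in\{0,1\}^{d-2}$, put $\bar x=(x,1,0)$ and $\bar y=(y,0,1)$. Let $\Omega_2=\bar x\bar x^\top$ and $\Omega_3=\bar y\bar y^\top$, and let $\xi,\xi'$ be independent standard normals.

If the sets are disjoint, $F_\Omega$ is the distribution function $F^0$ of $|\xi|\vee|\xi'|$. Otherwise it is the distribution function $F^1$ of $|\xi|\vee|\xi'|\vee|\xi+\xi'|$. We have $F^1<F^0$ on $(0,\infty)$. Choose $t$ with $F^0(t)+F^1(t)=2\alpha$, and take $\varepsilon_0<(F^0(t)-F^1(t))/2$. The protocol then solves disjointness.

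*Step 2: a family of covariances.* Let $q_0$ be a large constant, $1\le m\le d/(4q_0)$ and $q=\lfloor d/(4m)\rfloor$. Let $\Delta=(\Delta_1,\dots,\Delta_q)$ be a tuple of $m\times m$ matrices of norm at most one.

Independently for each $b\le q$, let $Z_b,Z_b'$ be jointly Gaussian standard vectors in $\mathbb R^m$ with cross-covariance $\Delta_b$. Let $\xi_b$ be an independent standard normal. Define $\Omega(\Delta)$ as the covariance of the $4qm$ variables
$$\xi_b\pm Z_{ba}/\Lambda,\qquad\xi_b\pm Z'_{ba}/\Lambda\qquad(b\le q,\ a\le m),$$
padded with zeros. It is affine in $\Delta$. Put
$$\Psi_t(\Delta)=F_{\Omega(\Delta)}(t),\qquad\mathcal K=\{\Delta:\max_b\|\Delta_b\|\le\Lambda^{-3}\}.$$

Let $\Pi$ be Euclidean projection onto the convex set $\mathcal K$. Let $\Gamma$ be a tuple with independent standard normal entries, and put $\sigma_0=\Lambda^{-3}/(8\sqrt{m\Lambda})$. By continuity, choose $t$ such that $\mathbb E\Psi_t(\Pi(\sigma_0\Gamma))=\alpha$.

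Lemma D.1 gives a number $\beta\ge c/(qm^2\Lambda)$ such that, on $\mathcal K$,
$$\nabla_{\Delta_b}\Psi_t=\beta\,\pi_b\,(\Delta_b+R_b),\qquad c\le\pi_b\le1,\quad\|R_b\|\le C\Lambda^{-9/2}.\tag{A.3}$$

*Step 3: noise and signal.* By (A.3), $\Psi_t$ is $2\beta\sqrt{qm}\,\Lambda^{-3}$-Lipschitz on $\mathcal K$. The Gaussian Poincaré inequality shows that, with probability at least $0.99$,
$$|\Psi_t(\Pi(\sigma_0\Gamma))-\alpha|\le10\upsilon,\qquad\upsilon:=16\beta\sigma_0^2m\sqrt{q\Lambda}.\tag{A.4}$$

Also with probability at least $0.99$, we have $\max_b\|\Gamma_b\|\le4\sqrt{m\Lambda}$ and $\sum_b\|\Gamma_b\|_F^2\ge qm^2/2$. On this event, $\sigma\Gamma\in\mathcal K$ for $0\le\sigma\le2\sigma_0$. Using $|\langle R_b,\Gamma_b\rangle|\le m\|R_b\|\|\Gamma_b\|$, we get for $\sigma\in[\sigma_0/2,2\sigma_0]$ and large $d$
$$\frac{d}{d\sigma}\Psi_t(\sigma\Gamma)\ge\beta\sigma_0qm^2\,(c-C\Lambda^{-1/2})\ge c'\beta\sigma_0qm^2.\tag{A.5}$$

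*Step 4: the reduction.* Let $x,y\in\{\pm1\}^\nu$ be a gap-Hamming instance. Using shared independent copies $\Gamma^0,\dots,\Gamma^\nu$ of $\Gamma$, the parties form
$$A=\frac{\sigma_0}{2\sqrt\nu}\Big(\sqrt{2\nu}\,\Gamma^0+\sum_ix_i\Gamma^i\Big),\qquad A'=\frac{\sigma_0}{2\sqrt\nu}\sum_iy_i\Gamma^i .$$
With probability at least $0.98$, both lie in $\mathcal K$. Then $\Omega_2=\frac12\Omega(2A)$ and $\Omega_3=\frac12\Omega(2A')$ are valid inputs, and their sum is $\Omega(A+A')$.

We may write $A+A'=\sigma\Gamma$, with $\Gamma$ standard Gaussian and
$$\sigma^2=\sigma_0^2\Big(1+\frac{\langle x,y\rangle}{2\nu}\Big).$$
Thus $\sigma\in[\sigma_0/2,2\sigma_0]$. The difference $\sigma-\sigma_0$ has the sign of $\langle x,y\rangle$ and magnitude at least $\sigma_0/(5\sqrt\nu)$.

Take $\nu=\lfloor c\,qm^2/\Lambda\rfloor$ with $c$ small. By (A.5), $\Psi_t(\sigma\Gamma)-\Psi_t(\sigma_0\Gamma)$ has this same sign and magnitude at least $20\upsilon$. By (A.4), the protocol solves gap-Hamming with probability at least $0.86$, provided that $\varepsilon\le\upsilon$. Its cost is then at least $c\,dm/\Lambda$.

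Finally, $\upsilon\ge c\Lambda^{-15/2}d^{-1/2}m^{-3/2}$. We may therefore take
$$m=\big\lfloor\min\{d/(4q_0),\ c\Lambda^{-5}d^{-1/3}\varepsilon^{-2/3}\}\big\rfloor .$$
If $m\ge1$, the cost is at least $c\min\{d^2,(d/\varepsilon)^{2/3}\}/\Lambda^6$. If $m=0$, then $(d/\varepsilon)^{2/3}\le C\Lambda^5d$. In both cases, combining with Step 1 proves the theorem. ∎

**Proof of Theorem 3.3, lower bound.** Let $1\le m\le d/2$ and $q=\lfloor d/(2m)\rfloor$. Arrange an index instance as $q$ sign matrices $x_b$ of size $m\times m$. After multiplication by shared random signs, their entries are independent and uniform.

Put $\varrho=c/\sqrt{m\Lambda}$, with $c$ small. With probability at least $0.99$, $\|\varrho x_b\|\le1/2$ for all $b$ (Vershynin, 2018, Theorem 4.4.5). Let $\Omega_2$ be block diagonal, padded with zeros, with blocks
$$\begin{pmatrix}I&\varrho x_b\\ \varrho x_b^\top&I\end{pmatrix}.$$
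The second party wants the sign in some position $(l,l')$. It takes $\Omega_3=R^2(e_l+e_{l'})(e_l+e_{l'})^\top$, where $R=C\sqrt\Lambda$.

Let $g(\rho,t)$ be the probability of $[-t,t]^2$ under a centered Gaussian pair with variances $R^2+1$ and covariance $R^2+\rho$. Choose $t$ with $g(0,t)=\alpha$. As $R\to\infty$, the ratio $t/R$ tends to a positive constant. So $t\ge3\sqrt\Lambda$ for large $C$, and the probability that any other coordinate exceeds $t$ in absolute value is at most $d^{-3}$.

The covariance of the pair has eigenvalues $2R^2+1+\rho$ and $1-\rho$. Hence (A.2) gives $\partial_\rho g\ge c/R$ for $|\rho|\le1/2$. Therefore $F_\Omega(t)-\alpha$ has the desired sign and magnitude at least $c/(\Lambda\sqrt m)$.

The second party can simulate the master after receiving one message. The cost is thus at least $c\,dm$ whenever $\varepsilon<c/(\Lambda\sqrt m)$. Take $m=\lfloor\min\{d/2,\ c/(\Lambda\varepsilon)^2\}\rfloor$, and use Step 1 above if $m=0$. ∎

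## B Lemmas on Bounding Approximation Errors

**Lemma B.1.** *Let $\Sigma_0,\Sigma_1\succ0$ have condition numbers at most $e^\ell$, and let one be $\eta$-close to the other, with $\eta\le1/2$. Put $\Delta=\Sigma_1-\Sigma_0$. Then $|w^\top\Delta w'|\le2\eta$ for all $w,w'\in\mathcal A_s(\Sigma_0)$. Moreover, for $0\le P\le\ell$,*
$$\Big|F_{\Sigma_1}(t)-\sum_{p=0}^P\frac{\langle T_{2p}(\Sigma_0,t),\Delta^{\otimes p}\rangle}{2^pp!}\Big|\le\frac{(M^2\eta)^{P+1}}{(P+1)!}.$$

**Proof.** Let $\Sigma$ be the endpoint to which the other is close, and put $\Sigma_u=\Sigma_0+u\Delta$ for $u\in[0,1]$. Each $\Sigma_u$ has condition number at most $e^\ell$ and is $\eta$-close to $\Sigma$. So $w^\top\Sigma w\le2$ on $\mathcal A_s(\Sigma_u)$.

For $w,w'\in\mathcal A_s(\Sigma_u)$, we have $-\eta\Sigma\preceq\Delta\preceq\eta\Sigma$ on the union of their supports. Hence $|w^\top\Delta w'|\le2\eta$. By (2.1) and Proposition 2.1, $|\partial_u^pF_{\Sigma_u}(t)|\le(M^2\eta)^p$ for $1\le p\le\ell+1$. Apply Taylor's theorem. ∎

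**Lemma B.2.** *Let $X_1,\dots,X_m$ be i.i.d. vectors with covariance $\Omega$ that satisfy (A2), and let $m\ge s\ell$. Let $\hat\eta$ be the least number for which $m^{-1}\sum_iX_iX_i^\top+\delta I$ is $\hat\eta$-close to $\Omega+\delta I$. Then, for $\eta=C_\kappa\sqrt{s\ell/m}$,*
$$P(\hat\eta>\eta)\le e^{-\ell}\qquad\text{and}\qquad\mathbb E\hat\eta^2\le\eta^2 .$$
*For Gaussian vectors one may take $\kappa=2$.*

**Proof.** Fix a support of size $\min\{2s,d\}$, and whiten the restricted vectors on the range of their covariance. By Vershynin (2018, Theorem 4.6.1), their sample covariance is within
$$C_\kappa\Big(\sqrt{\frac{2s+x}{m}}+\frac{2s+x}{m}\Big)$$
of the identity in operator norm, except with probability $2e^{-x}$. There are at most $e^{2s\ell}$ supports. A union bound gives the first claim, and integrating the tail gives the second. ∎

**Lemma B.3.** *There are a grid $\mathcal G$ with $|\mathcal G|\le CM^2\ell^2$ and an interpolation rule $\hat f\mapsto\hat F$, neither depending on $\Omega$, such that under (A1)*
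$$\sup_t|\hat F(t)-F_\Omega(t)|\le\frac\varepsilon2+\ell\max_{t\in\mathcal G}|\hat f(t)-F_{\Omega+\delta I}(t)| .$$

**Proof.** Put $\hat F=0$ below $t_-=\varepsilon/4$ and $\hat F=1$ above $t_+=\sqrt{2\log(4d/\varepsilon)}$. By (A1), the error there is at most $\varepsilon/2$.

Write $\Sigma=\Omega+\delta I$. Couple the two Gaussian vectors as $G$ and $G+\sqrt\delta Z$, with $Z$ standard. On $(0,\infty)$, the density of $|G_l|$ at $x$ is at most $1/x$, whatever its variance. So, for every $\Omega\succeq0$ and $t\ge t_-$,
$$|F_\Sigma(t)-F_\Omega(t)|\le\sum_l\Big[P(|Z_l|>\delta^{-1/4})+P\big(\big||G_l|-t\big|\le\delta^{1/4}\big)\Big]\le d\Big(\delta^{1/2}+\frac{4\delta^{1/4}}t\Big)\le\frac\varepsilon4.\tag{B.1}$$

For fixed $t_0$, we have $F_\Sigma(t_0/\sqrt a)=F_{a\Sigma}(t_0)$, and $a\Sigma$ is $|a-1|$-close to $\Sigma$. By Lemma B.1, on $|a-1|\le M^{-2}$ this function of $a$ is within $1/(\ell+1)!$ of a polynomial of degree $\ell$.

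Interpolate $\hat f$ at the $\ell+1$ Chebyshev nodes of this interval. Their Lebesgue constant is at most $\ell$. The error relative to $F_\Sigma$ is therefore at most $1/\ell!+\ell\max_{\mathcal G}|\hat f-F_\Sigma|$, and $1/\ell!\le\varepsilon/4$. At most $CM^2\ell$ such intervals cover $[t_-,t_+]$. ∎

## C Lemmas on Bounding Gaussian Derivatives

Let $D=2d$, and let $u_1,\dots,u_D$ be the normalized rows of $\Sigma^{1/2}$ and their negatives. A *cell* is a set of the form
$$Q=\{y:\langle u_i,y\rangle\le b_i\text{ for all }i\}.$$
We ignore null sets.

An *atom* is a vector of Euclidean length at most one in the span of at most $s$ of the $u_i$. The atoms are exactly the elements of $\Sigma^{1/2}\mathcal A_s(\Sigma)$. On tensors of order $j$, let $\|\cdot\|_*$ be the norm whose unit ball is the convex hull of the tensor products of $j$ atoms. It is submultiplicative under tensor products and invariant under permutations of the factors.

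Let $\mathrm{He}_r(y)=\mathbb E(y+\mathrm iy')^{\otimes r}$, with $y'\sim\gamma$, be the Hermite tensor. Put $\mathcal T(f)=\int f\,\mathrm{He}_r\,d\gamma$. Expanding the power gives
$$\|\mathrm{He}_r(y)\|_*\le\mathbb E(\|y\|_*+\|y'\|_*)^r.\tag{C.1}$$

**Proof of Proposition 2.1.** The set $K=\{y:\|\Sigma^{1/2}y\|_\infty\le t\}$ is a cell, and
$$T_r(\Sigma,t)=(\Sigma^{-1/2})^{\otimes r}\,\mathcal T(1_K).$$
It therefore suffices to show that $\|\mathcal T(1_K)\|_*\le M^r$.

Expanding a vector in the rows of $\Sigma^{1/2}$ gives $\|y\|_*\le e^\ell\|y\|_2$. By (C.1) and the Cauchy–Schwarz inequality, there is an absolute $C_2\ge1$ such that
$$\|\mathcal T(f)\|_*\le e^{C_2\ell^2}\Big(\int f\,d\gamma\Big)^{1/2}\qquad\text{whenever }0\le f\le1.\tag{C.2}$$
Put $J=\lceil4C_2\ell^2\rceil+1$ and $L=J\log(2D)$. Then $\max\{r,\log D\}\le L\le C\ell^3$, and $2L+1\le s$ if $C_0$ is large.

Starting from $K$, repeat the following for $J$ generations.

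1. Set aside every cell of measure less than $e^{-L}$.
2. From every other cell $Q$, remove the random subcell $Q'$ of Lemma C.1, using fresh randomness.
3. Split $Q\setminus Q'$ according to the first violated constraint of $Q'$.

The $u_i$ come in opposite pairs, so the last step produces at most $D$ cells. These enter the next generation.

The expected total measure at least halves in each generation, and at most $D^J$ cells are set aside. Summing over the cells treated in the second step and taking expectations gives
$$1_K=\mathbb E\sum_Q\chi_Q+f,\qquad\mathbb E\sum_Q\gamma(Q)\le2 .$$
Here $0\le f\le1$ and
$$\int f\,d\gamma\le2^{-J}+D^Je^{-L}=2^{1-J}\le e^{-2C_2\ell^2}.$$
By Lemma C.1 and (C.2),
$$\|\mathcal T(1_K)\|_*\le2(C\ell^2L^3)^r+1\le M^r.\qquad∎$$

**Lemma C.1.** *Let $L$ be as above, and let $Q$ be a cell with $\gamma(Q)\ge e^{-L}$. There is a random cell $Q'\subseteq Q$ such that $\chi_Q(y):=P(y\in Q')$ satisfies*
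$$\int\chi_Q\,d\gamma\ge\frac{\gamma(Q)}2,\qquad\|\mathcal T(\chi_Q)\|_*\le(C\ell^2L^3)^r\,\gamma(Q).$$

**Proof.** Take $U$, $\sigma_i$ and $\lambda$ from Lemma C.2, choosing the first admissible $U$ in a fixed order. Put $h=\lambda/\log(4D(r+1))$. Independently for each $i$, let $E_i$ be the maximum of $r+1$ independent standard exponential variables. Define
$$Q'=\{y:\langle u_i,y\rangle\le b_i-h\sigma_iE_i\text{ for all }i\}.$$
With probability at least $3/4$, all $hE_i\le\lambda$, and then $Q'\supseteq Q_\lambda$. Hence $\mathbb E\gamma(Q')\ge\frac9{16}\gamma(Q)$.

For $\sigma_i>0$, put $x_i(y)=(b_i-\langle u_i,y\rangle)/(h\sigma_i)$. Then
$$\chi_Q(y)=1\{\langle u_i,y\rangle\le b_i\text{ whenever }\sigma_i=0\}\prod_{i:\,\sigma_i>0}\big(1-e^{-x_i(y)}\big)_+^{r+1}.$$
The indicator depends only on the projection $P_Uy$. The product is $r$ times continuously differentiable. The gradient of $x_i$ along $U^\perp$ is $-P_{U^\perp}u_i/(h\sigma_i)$. This is $1/h$ times an atom, because $2L+1\le s$.

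Inside $Q$, view the product as a product of single factors $1-p_a$, where each $p_a$ equals some $e^{-x_i}$. A derivative of order $j\le r$ along $U^\perp$ is a sum over assignments of the $j$ derivatives to these factors. An assignment that uses exactly the set $I$ of factors contributes at most
$$h^{-j}\prod_{a\in I}p_a\prod_{a\notin I}(1-p_a)$$
in norm. Each $I$ arises from at most $r^j$ assignments, and these products of probabilities sum to one over all $I$. Therefore
$$\|\nabla^j_{U^\perp}\chi_Q\|_*\le(r/h)^j\,1_Q .$$

Now split each of the $r$ indices of $\mathrm{He}_r$ into its parts in $U$ and $U^\perp$, and integrate by parts along $U^\perp$. Every unit vector of $U$ is an atom. Applying (C.1) within $U$ and summing over the splittings gives
$$\|\mathcal T(\chi_Q)\|_*\le\mathbb E\Big[1_Q(y)\big(r/h+\|P_Uy\|_2+\|P_Uy'\|_2\big)^r\Big]\le\gamma(Q)^{1-r/L}\big(r/h+C\sqrt L\big)^r .$$
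The last step uses Hölder's inequality and $\dim U\le2L$. Finally, $\gamma(Q)^{-r/L}\le e^r$ and $r/h\le C\ell^2L^3$. ∎

The next lemma is a relative counterpart of the anti-concentration inequality of Nazarov (2003). Once a few thin directions are excluded, most of a cell lies away from its boundary, even if the cell has small measure. The symmetric sets in the proof are Macbeath regions (Macbeath, 1952).

**Lemma C.2.** *Let $L\ge\max\{1,\log D\}$, and let $Q$ be a cell with $\gamma(Q)\ge e^{-L}$. There is a subspace $U$, spanned by at most $2L$ of the $u_i$, with the following property. Put $\sigma_i=\|P_{U^\perp}u_i\|_2$ and*
$$Q_\lambda=\{y:\langle u_i,y\rangle\le b_i-\lambda\sigma_i\text{ for all }i\}.$$
*Then $\gamma(Q_\lambda)\ge\frac34\gamma(Q)$ for $\lambda=10^{-4}L^{-3}$.*

**Proof.** Let $\tau=1/(40L)$ and $\rho=\sqrt{1-\tau^2}$, and let $x,z\sim\gamma$ be independent. The vectors $\rho x\pm\tau z$ are standard Gaussian with nonnegative correlation. They can thus be represented as conditionally i.i.d. given a common component. By Jensen's inequality, both lie in $Q$ with probability at least $e^{-2L}$.

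Let $\mathcal X$ be the set of $x$ for which this event has conditional probability at least $\frac12e^{-2L}$. Then $\gamma(\mathcal X)\ge\frac12e^{-2L}$.

Fix $x\in\mathcal X$ and put $a_i=b_i-\rho\langle u_i,x\rangle\ge0$. The event says that $\tau|\langle u_i,z\rangle|\le a_i$ for all $i$. Start with $U=\{0\}$. While some $i$ satisfies $a_i<\frac\tau4\|P_{U^\perp}u_i\|_2$, add $u_i$ to $U$.

Given the projection of $z$ onto the previous subspace, each newly selected constraint holds with probability at most $1/(2\sqrt{2\pi})<1/5$. After $j$ steps we therefore have $5^{-j}\ge\frac12e^{-2L}$, so $j\le2L$.

There are at most $(D+1)^{2L}\le e^{4L^2}$ possible final subspaces. For one of them,
$$\gamma\big\{x:\rho\langle u_i,x\rangle\le b_i-\tau\sigma_i/4\text{ for all }i\big\}\ge e^{-7L^2}.$$
Fix this $U$. The inequalities $\langle P_{U^\perp}u_i,x\rangle\le5L\sigma_i$ all hold, except on a set of measure at most $De^{-25L^2/2}\le\frac12e^{-7L^2}$.

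When both families of inequalities hold, consider the point $x'=\rho P_Ux+P_{U^\perp}x$. Since $1-\rho\le\tau^2$,
$$\langle u_i,x'\rangle\le b_i-(\tau/4-5L\tau^2)\sigma_i=b_i-\lambda_0\sigma_i,\qquad\lambda_0=\frac1{320L}.$$
The law of $x'$ has density at most $\rho^{-2L}\le1.01$ with respect to $\gamma$. Hence $\gamma(Q_{\lambda_0})\ge e^{-8L^2}$.

With $\theta=\lambda/\lambda_0$, we have $Q_\lambda\supseteq(1-\theta)Q+\theta Q_{\lambda_0}$. Log-concavity of $\gamma$ gives
$$\gamma(Q_\lambda)\ge\gamma(Q)^{1-\theta}e^{-8L^2\theta}\ge e^{-0.256}\,\gamma(Q)\ge\tfrac34\gamma(Q).\qquad∎$$

## D Technical Lemma

**Lemma D.1.** *Use the notation of Step 2 in the proof of Theorem 3.2, with $d$ and $q_0$ large. If $\min_{\mathcal K}\Psi_t\le\alpha\le\max_{\mathcal K}\Psi_t$, then (A.3) holds on $\mathcal K$ for some $\beta\ge c/(qm^2\Lambda)$.*

**Proof.**

*Location of $t$.* The largest absolute coordinate equals
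$$\max_b\big(|\xi_b|+\|(Z_b,Z_b')\|_\infty/\Lambda\big).$$
All coordinates of the $Z_b$ and $Z_b'$ are at most $2\sqrt\Lambda$ in absolute value, except with probability $1/d$. So, on $\mathcal K$,
$$\big(1-2\bar\Phi(t-2/\sqrt\Lambda)\big)_+^q-1/d\le\Psi_t\le\big(1-2\bar\Phi(t)\big)^q .$$

The upper bound gives $\bar\Phi(t)\le C/q$, and hence $t\ge1$. The lower bound gives $\bar\Phi(t-2/\sqrt\Lambda)\ge c/q$, and hence $t\le2\sqrt\Lambda$. In this range the two tails differ by a bounded factor. It follows that $\phi(t)\ge c/q$ and that $\Psi_t\ge c$ on $\mathcal K$.

*Expansion of one block.* Let $f_u$ be the indicator of $[-u,u]^m$. Then $\Psi_t(\Delta)=\prod_bg(\Delta_b)$, where
$$g(X)=\int_0^{t\Lambda}\mathbb E[f_u(Z)f_u(Z')]\,\mu(du),\qquad\mu(du)=\frac2\Lambda\phi(t-u/\Lambda)\,du,$$
and $Z,Z'$ have cross-covariance $X$.

Put $f_u^{(r)}=\mathbb E[f_u(Z)\mathrm{He}_r(Z)]/\sqrt{r!}$. Let $a_r(u)$ be its squared Euclidean norm, and let $\bar a_r=\int_0^{t\Lambda}a_r\,d\mu$. These vanish for odd $r$. Mehler's formula gives
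$$\mathbb E[f_u(Z)f_u(Z')]=\sum_r\langle f_u^{(r)},X^{\otimes r}f_u^{(r)}\rangle .$$

Flatten $f_u^{(r)}$ into an $m\times m^{r-1}$ matrix $B$. The gradient of the $r$th term is $rBX^{\otimes(r-1)}B^\top$. The matrix $BB^\top$ commutes with all signed permutations, so it equals $(a_r/m)I$. This gradient therefore has norm at most $r\|X\|^{r-1}a_r/m$. For $r=2$, the matrix $B$ is a multiple of $I$, and the gradient equals $2a_2X/m$. Thus
$$\Big\|\nabla g(X)-\frac{2\bar a_2}mX\Big\|\le\frac1m\sum_{r\ge4}r\|X\|^{r-1}\bar a_r.\tag{D.1}$$

*The quadratic coefficient.* Put $v=2\bar\Phi(u)$. Direct integration gives
$$a_2(u)=2mu^2\phi(u)^2(1-v)^{2m-2}.$$
For $v\in[1/(8m),1/(4m)]$, we have $1\le u\le t\Lambda$, $\phi(u)\ge v/2$ and $\phi(t-u/\Lambda)\ge\phi(t)$. Changing variables to $v$ yields
$$\bar a_2\ge\frac{c\,\phi(t)}{m\Lambda}.\tag{D.2}$$

*The higher coefficients.* Let $p_\rho\le1-v$ be the probability of $[-u,u]^2$ under a standard Gaussian pair with correlation $\rho$. Take $\rho=1/\Lambda$. Mehler's formula at $X=\rho I$, together with (A.2), gives
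$$\sum_{r\ge2}\rho^ra_r(u)=p_\rho^m-p_0^m\le m(1-v)^{m-1}e^{-(1-\rho)u^2}.$$
Since $\phi(t-u/\Lambda)\le\phi(t)e^{2u/\sqrt\Lambda}$,
$$\sum_{r\ge2}\Lambda^{-r}\bar a_r\le\frac{2\phi(t)}\Lambda\int_0^\infty m(1-v)^{m-1}e^{-u^2+u^2/\Lambda+2u/\sqrt\Lambda}\,du .$$

For $u\le3\sqrt\Lambda$, the last two terms in the exponent sum to at most $15$, and $\phi(u)\le2\sqrt\Lambda\,v$. This part of the integral is at most
$$C\sqrt\Lambda\int_0^1mv(1-v)^{m-1}\,dv\le C\sqrt\Lambda/m .$$
The remaining part is at most $m\int_{3\sqrt\Lambda}^\infty e^{-u^2/2}du\le1/m$. Comparing with (D.2), we obtain $\bar a_r\le C\Lambda^{r+1/2}\bar a_2$.

For $\|X\|\le\Lambda^{-3}$, the right side of (D.1) is therefore at most $C\Lambda^{-9/2}\bar a_2/m$. This proves (A.3) with
$$\beta=\frac{2\bar a_2}m\ge\frac c{qm^2\Lambda},\qquad\pi_b=\prod_{b'\ne b}g(\Delta_{b'})\in[\Psi_t(\Delta),1].\qquad∎$$
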